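# Footprints at High Tide: Average-Case Hardness of Private Data Release Requires One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

*Private data release* is the task of publishing a differentially private summary of a dataset that preserves the averages of exponentially many queries. It is possible with polynomially many records. Since 2009 it has been known to be computationally hard under cryptographic assumptions, even on datasets that are easy to generate. We prove the converse. If infinitely-often one-way functions do not exist, then private synthetic data can be produced in polynomial time for *every* efficiently samplable source and *every* query family. The number of records needed is a fixed polynomial in the record length, the logarithm of the number of queries, and the inverse accuracy and privacy parameters. Hence private synthetic data is hard on average if and only if such one-way functions exist.

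Our mechanism satisfies pure differential privacy on all inputs, and it is never told the queries. It adapts the quality-preserving random walk with which Zhang et al. (2023) erase watermarks: it repeatedly masks most of a dataset and fills it in again. This walk need not mix. We show that it nevertheless forgets *which records it started from* before it forgets their statistics.

## 1 Introduction

A curator holds $n$ records of $d$ bits each and wants to publish the averages of $2^\ell$ queries under differential privacy (Dwork et al., 2006). Blum et al. (2008) showed that $n=\mathrm{poly}(d,\ell)$ records suffice, but their algorithm takes exponential time. If one-way functions exist, no general polynomial-time algorithm is possible (Dwork et al., 2009; Ullman and Vadhan, 2020; Kowalczyk et al., 2018).

Results about this problem differ along two axes:

- **Synthetic data versus summaries:** A *synthetic dataset* is a list of records on which queries are evaluated directly. A *summary* is any data structure that answers them. An algorithm for synthetic data is the stronger result.
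- **Worst-case versus samplable data:** Accuracy may be required on all datasets, or with high probability on the output of an efficient randomized process. Privacy is required on all datasets in both cases.

The hard datasets in the results above are samplable: they are lists of signatures or keys. Must every samplable hard instance contain cryptography? To our knowledge this converse has been open since the first hardness results.

There is a natural reason to doubt it. General-purpose mechanisms search for a query that their current output answers badly. This is an NP search problem with no planted solution. It could remain hard in *Pessiland*, the world where NP is hard on average but one-way functions do not exist (Impagliazzo, 1995). We prove the converse with a mechanism that performs no such search.

**The walk in a nutshell.** Zhang et al. (2023) remove a watermark by perturbing an object many times while keeping its quality. Once their walk mixes, the result no longer depends on the secret planted at the start. We treat the identity of the records in a sample as the watermark, and the query averages as the quality. Their ingredients become the following.

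- **Perturbation:** Keep a random window of the dataset and resample the dataset conditioned on that window. This is efficient when one-way functions do not exist.
- **Quality:** We cannot test exponentially many queries, so we have no quality oracle. Reversibility of the walk controls all the queries without a test.
- **Mixing:** A mixed walk would have lost the data. We prove a weaker forgetting property that holds for every source.

### 1.1 Theoretical Result

**Theorem 1 (Main result, informal).** *If one-way functions do not exist, there is a polynomial-time differentially private mechanism whose synthetic data is accurate, with high probability, on samplable data and for any fixed family of $2^\ell$ queries, provided $n\ge\mathrm{poly}(d,\ell)$. If one-way functions exist, there is no such mechanism.*

The first sentence is our contribution. The second is due to Dwork et al. (2009). Theorem 2 states the equivalence formally, and Theorem 3 in Appendix C gives the full positive result.

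> **Algorithm 1: One round of the mechanism**
>
> **Input:** a dataset $D$.
>
> 1. Shuffle $D$ and cut out $k$ disjoint blocks of $w$ rows. Draw shared randomness $u$.
> 2. For each block, use $u$ to draw one *vote* from the output distribution of this walk:
>    - Let $S$ be the block, and choose $\tau$ uniformly from $\{1,\dots,t\}$.
>    - Repeat $\tau$ times: sample a dataset $D'$ given the window $S$, then let $S$ be a fresh window of $D'$.
>    - Output $m$ random rows of $D'$.
> 3. Privately select a popular vote, or return $\bot$.

### 1.2 A Thought Experiment

Two hospitals serve the same population. Each fits an ideal Bayesian model to its own patients. The models agree on common traits, but each also reproduces rare records that only its hospital has seen. If the population has a long tail, more patients bring more rare records, and the disagreement persists.

Now each hospital discards its patients, retrains on its own model's output, and repeats. Rare records tend to die out, while common traits drift slowly. We show that at a suitable random time, small samples from the two models have almost the same distribution and still describe the population. Something that either hospital could have produced reveals little about the patients of one.

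## 2 Related Work

**Hardness of private data release.** Dwork et al. (2009) derived hardness of synthetic data from signatures, and hardness of summaries from traitor tracing. Ullman and Vadhan (2020) extended the former to two-way marginals. Kowalczyk et al. (2016) sharpened the latter using obfuscation, and Kowalczyk et al. (2018) obtained hardness of summaries from one-way functions alone. Ghazi et al. (2026a) recently proved hardness for private coresets. These results show that cryptography suffices for hardness.

**Efficient mechanisms.** Private multiplicative weights (Hardt and Rothblum, 2010) takes time polynomial in $2^d$ and $2^\ell$. Faster algorithms use the structure of the queries (Ghazi et al., 2026b). Neel et al. (2019) handle exponentially large structured families given optimization oracles. We need neither structure nor access to the queries.

**Life without one-way functions.** In this world, distributions with short descriptions can be learned on average (Impagliazzo and Levin, 1990; Hirahara and Nanashima, 2023). Bun et al. (2023) showed that function inversion makes correlated sampling efficient, so that separating privacy from replicability requires one-way functions. Their transformation starts from an algorithm that is already stable. Afzali et al. (2026) obtain private samples by coupling learners run on disjoint blocks, when the distribution is learnable in total variation.

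Our sources may hide far more than $n$ bits and need not be learnable. The new step is to *create* stability for such sources. The subsequent passage from stability to privacy follows Nissim et al. (2007), Ghazi et al. (2021) and Bun et al. (2023).

**Random walks.** The plan of erasing provenance by repeated masking and infilling comes from Zhang et al. (2023). Our particular chain is data augmentation (Tanner and Wong, 1987), also studied as iterated learning (Griffiths and Kalish, 2007). Its analysis uses two classical tools: entropy increments (Kaimanovich and Vershik, 1983; Benjamini et al., 2015) and forward and backward martingales (Lyons and Zheng, 1988; Naor et al., 2006).

## 3 Private Data Release for Samplable Sources

### 3.1 Sources and Queries

Let $\mathcal X=\{0,1\}^d$. All parameters are functions of $n$, and every algorithm receives $1^n$. "Efficient" means probabilistic polynomial time.

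**Definition 1 (Samplable source).** A *source* $\mu$ is a distribution on $\mathcal X^n$ for each $n$. It is *samplable* if an efficient algorithm generates it. The rows may be arbitrarily dependent.

**Definition 2 (Accuracy).** A *query* is a function $q:\mathcal X\to[0,1]$, and $q(D)$ is its average over the rows of $D$. A nonempty list of rows $Z$ is *$\alpha$-accurate* for $D$ and a query family $\mathcal Q$ if $|q(Z)-q(D)|\le\alpha$ for all $q\in\mathcal Q$.

### 3.2 Private Mechanisms

**Definition 3 (Privacy).** A mechanism $\mathsf A$ is *$\varepsilon$-private* if $\Pr[\mathsf A(D)\in E]\le e^\varepsilon\Pr[\mathsf A(D')\in E]$ for every event $E$ and all $D,D'$ that differ in one row.

**Definition 4 (Admissible parameters).** The tuple $(d,\ell,\alpha,\varepsilon)$ is *admissible* if $d,\ell,1/\alpha,1/\varepsilon$ are positive integers computable in time $\mathrm{poly}(n)$ and
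$$\frac{d^3\ell^4}{\alpha^8\varepsilon}=O(n^{4/5}).$$

## 4 Characterization Result

### 4.1 Assumptions and Discussion

We say that *inversion is easy* if, for every polynomial-time function $f$ and every polynomial $p$, some efficient algorithm finds a preimage of $f(x)$ with probability at least $1-1/p(n)$ for all large $n$. Here $x$ is uniform in $\{0,1\}^n$. This is the standard statement that infinitely-often one-way functions do not exist.

**Definition 5 (Resampling walk).** Fix a source $\mu$ and integers $w\le n$, $t$ and $m$.

- A *window* $\mathsf{Win}(D)$ lists the rows of $D$ at a uniformly random ordered tuple of $w$ distinct positions. The positions are not recorded.
- $\mathsf{Post}(S)$ is the conditional law of $D\sim\mu$ given $\mathsf{Win}(D)=S$.
- The *walk* is the Markov chain $D_0\sim\mu$, $\;S_j\sim\mathsf{Win}(D_j)$, $\;D_{j+1}\sim\mathsf{Post}(S_j)$.

Let $Z_j$ consist of $m$ independent uniform rows of $D_j$. The *output* is $Z=Z_\tau$, for an independent uniform $\tau\in\{1,\dots,t\}$. It has $B=md$ bits. Write $P_S$ for the law of $Z$ given $S_0=S$, and $\overline P_D$ for its law given $D_0=D$.

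The assumption is used only to sample from $P_S$ efficiently with shared randomness. The properties of the walk are unconditional. So is privacy, which holds even on inputs where the inverter fails.

### 4.2 Proof Overview of the Characterization Result

The proof compares two time scales.

- **Quality is lost slowly.** The window $S_j$ is a random sample of $D_j$. By reversibility, it is also a random sample of $D_{j+1}$. So the drift of a query is a difference of two martingales, and has size about $\sqrt{t/w}$.
- **The first window is forgotten quickly.** The output has only $B$ bits, so it cannot remember much about each of $t\gg B$ steps. By stationarity, the first step is no different from the others. This gives $\mathbb E\,\mathrm{KL}(P_{S_0}\|\overline P_{D_0})\le B/t$.

We take $t\gg B^2$ and $w=tm$. Then most blocks of $D$ induce almost the same accurate distribution $\overline P_D$. With shared randomness, most blocks draw the *same string*. Each record affects only one block, so this string can be released privately.

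**Theorem 2.** *The following are equivalent.*

1. *Inversion is easy.*
2. *For all admissible parameters, every samplable source $\mu$, and every sequence of query families with $|\mathcal Q|\le 2^\ell$, some efficient $\varepsilon$-private mechanism outputs $\alpha$-accurate synthetic data for $D\sim\mu$ with probability at least $1/2$, for all large $n$.*

Synthetic data is a special case of a summary. So hardness of *arbitrary summaries* on samplable data, for efficiently computable queries and admissible parameters, also implies infinitely-often one-way functions.

**On improving the guarantee.** Theorem 3 reduces the failure probability to $n^{-c}$ for any constant $c$, with the same admissible parameters. It also gives a single mechanism for all query families and all sources samplable in time $n^c$. This has a consequence for learning.

**Corollary 1.** *Suppose inversion is easy and the parameters are admissible. Consider any class of at most $2^\ell$ hypotheses with losses in $[0,1]$, and a non-private oracle that minimizes empirical loss to within $\alpha$. For every samplable source and constant $c$, an efficient $\varepsilon$-private algorithm making one oracle call minimizes empirical loss to within $3\alpha$, with probability at least $1-n^{-c}$ for all large $n$.*

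*Proof.* Call the oracle on the output of Theorem 3, and take $\mathcal Q$ to be the loss functions. The oracle loses $\alpha$. Passing between the two datasets loses $\alpha$ for the returned hypothesis and $\alpha$ for the optimal one. ∎

Neel et al. (2019) ask whether every privately solvable learning problem has an oracle-efficient private algorithm. By Corollary 1, a counterexample with a finite class, admissible parameters and samplable data would yield infinitely-often one-way functions.

## 5 Concluding Remarks

On samplable data with polynomially many records, one-way functions are the only computational obstacle to private synthetic data. The result has three limits. It makes no claim about accuracy on worst-case datasets. Its sample bound is a larger polynomial than the information-theoretic one, and we do not know what happens between the two. Finally, it characterizes infinitely-often one-way functions, because our nested inversions must succeed at the same values of $n$.

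The walk may be useful elsewhere. Kalai et al. (2025) ask how to increase the overlap between generative models. Lemmas 1 and 2 do so unconditionally for ideal Bayesian models trained on random windows of a common population.

# Appendices

## A Questions and Answers

**How can a private output be accurate for any family? What about the query "is this row in $D$"?**

The family is fixed before the data is drawn. A query may be chosen afterwards, but only from its $2^\ell$ members. This allows it to depend on a short key, but not on the whole dataset.

**Why prove a theorem under an assumption believed to be false?**

Its content is the contrapositive. Any proof that private release is hard on samplable data, at admissible parameters, proves that infinitely-often one-way functions exist. Deriving such hardness from the average-case hardness of NP would rule out Pessiland.

## B Mathematical Background

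Entropy $H$ and relative entropy $\mathrm{KL}$ are in nats, and $\mathrm{TV}$ is total variation distance. We use three known results.

**Fact 1 (Hoeffding, 1963).** If $S$ consists of $s$ rows sampled uniformly from $D$, with or without replacement, then $\mathbb E\,e^{\lambda(q(S)-q(D))}\le e^{\lambda^2/(8s)}$ for every query $q$ and real $\lambda$.

**Fact 2 (Impagliazzo and Luby, 1989).** Suppose inversion is easy. For every efficiently samplable pair $(U,V)$ and every inverse polynomial $\xi$, some efficient $\mathsf C$ satisfies $\mathrm{TV}\big((U,V),(U,\mathsf C(U))\big)\le\xi$ for all large $n$.

**Fact 3 (Håstad et al., 1999; Goldreich et al., 1986; infinitely-often form).** Suppose inversion is not easy. Then there is a polynomial-time family $F_K:\{0,1\}^\kappa\to\{0,1\}^\kappa$, with $K\in\{0,1\}^\kappa$, such that no efficient oracle algorithm distinguishes a random $F_K$ from a random function with advantage $1/3$ for all large $\kappa$.

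Malformed outputs of a subroutine are replaced by a fixed value of the correct type. Our algorithms draw uniform permutations, indices and thresholds in $[0,1]$. Simulating these with fair coins changes the accuracy bounds by an exponentially small amount, which we suppress. It does not affect privacy, which we prove for every fixed value of these choices.

## C Extended Theorem

**Theorem 3.** *Suppose inversion is easy. For all admissible parameters and every integer $c\ge1$, there is an efficient $\varepsilon$-private mechanism $\mathsf A$ with the following property. For every source $\mu$ samplable in time $n^c$, all large $n$, and every query family with $|\mathcal Q|\le2^\ell$,*
$$\Pr_{D\sim\mu,\ \mathsf A}\big[\mathsf A(D)\text{ is $\alpha$-accurate for $D$ and }\mathcal Q\big]\ge1-n^{-c}.$$
*The queries need not be efficiently computable.*

### C.1 Proof of Theorem 3

Set
$$L=\lceil\log_2^2n\rceil,\qquad m=\frac{5(\ell+L)}{\alpha^2},\qquad B=md,$$
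$$t=\lceil B^2n^{1/10}\rceil,\qquad w=tm,\qquad k=\frac{12(B+L)}{\varepsilon}.$$
Admissibility gives $kw=O(d^3m^4n^{1/10}/\varepsilon)=O(n^{9/10}L^4)$, so $kw\le n$ for large $n$. For the remaining $n$, the mechanism returns a fixed output.

Lemmas 1 and 2 analyze the walk for an arbitrary source. Lemmas 3 and 4 turn it into votes. Lemma 5 analyzes one round, and Lemma 6 reduces the failure probability.

**Lemma 1 (Quality is preserved).** *If $|\mathcal Q|\le2^\ell$, then $Z$ is $\alpha$-accurate for $D_0$ except with probability $6\cdot2^{-L}$.*

*Proof.* Let $W(S\mid D)$ be the probability that $\mathsf{Win}(D)=S$, and let $\nu(S)=\sum_D\mu(D)W(S\mid D)$. Fix $\tau\le t$. By Bayes' rule, a path $(D_0,S_0,\dots,S_{\tau-1},D_\tau)$ has probability
$$\prod_{j=0}^{\tau}\mu(D_j)\ \prod_{j=0}^{\tau-1}\frac{W(S_j\mid D_j)\,W(S_j\mid D_{j+1})}{\nu(S_j)}.$$
This expression is unchanged when the path is reversed. In particular, every $D_j$ has law $\mu$.

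For a query $q$, write
$$q(Z_\tau)-q(D_0)=\big[q(Z_\tau)-q(D_\tau)\big]+\sum_{j<\tau}\big[q(S_j)-q(D_j)\big]-\sum_{j<\tau}\big[q(S_j)-q(D_{j+1})\big].$$
Given the path up to $D_j$, the window $S_j$ is a uniform sample from $D_j$. Applying Fact 1 successively, the first sum has moment generating function at most $e^{\lambda^2\tau/(8w)}\le e^{\lambda^2/(8m)}$. By reversal, the second sum has the same law as the first. Fact 1 gives the same bound for the initial bracket.

So each of the three terms exceeds $\alpha/3$ in absolute value with probability at most $2e^{-2m\alpha^2/9}\le2\cdot2^{-(\ell+L)}$. Take a union bound over the terms and over $\mathcal Q$, then average over $\tau$. ∎

**Lemma 2 (The first window is forgotten).** $\ \mathbb E\,\mathrm{KL}(P_{S_0}\|\overline P_{D_0})\le(B\ln2)/t$.

*Proof.* Let $h_j=H(Z_j\mid D_0)\in[0,B\ln2]$. For $j\ge1$, let $P^j_S$ and $\overline P^j_D$ be the laws of $Z_j$ given $S_0=S$ and given $D_0=D$, respectively. Since $Z_j$ is independent of $D_0$ given $S_0$,
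$$\mathbb E\,\mathrm{KL}(P^j_{S_0}\|\overline P^j_{D_0})=H(Z_j\mid D_0)-H(Z_j\mid S_0).$$
The Markov property and stationarity give
$$H(Z_j\mid S_0)\ge H(Z_j\mid S_0,D_1)=H(Z_j\mid D_1)=h_{j-1}.$$
So the expected divergence at time $j$ is at most $h_j-h_{j-1}$. The laws $P_S$ and $\overline P_D$ are the averages of $P^j_S$ and $\overline P^j_D$ over $1\le j\le t$. By joint convexity of $\mathrm{KL}$, their expected divergence is at most $(h_t-h_0)/t$. ∎

For a distribution $P$ on $\{0,1\}^B$ and $u\in[0,1]^B$, define $z=\mathsf{Seq}(P;u)$ one bit at a time: set $z_i=1$ exactly when $u_i\le P(1\mid z_{<i})$. For uniform $u$, this string has law $P$.

**Lemma 3 (Shared thresholds).** $\ \Pr_u[\mathsf{Seq}(P;u)\ne\mathsf{Seq}(P';u)]\le\sqrt{B\cdot\mathrm{KL}(P\|P')/2}$.

*Proof.* Assume the divergence is finite, and let $z=\mathsf{Seq}(P;u)$. A first disagreement at position $i$ requires $u_i$ to fall between $P(1\mid z_{<i})$ and $P'(1\mid z_{<i})$. Let $\Delta_i$ be the distance between these numbers. Since $u_i$ is independent of $z_{<i}$, the probability of any disagreement is at most
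$$\sum_i\mathbb E\Delta_i\le\Big(B\sum_i\mathbb E\Delta_i^2\Big)^{1/2}.$$
Pinsker's inequality and the chain rule give $\sum_i\mathbb E\Delta_i^2\le\mathrm{KL}(P\|P')/2$. ∎

**Lemma 4 (Efficient votes).** *Suppose inversion is easy and $\mu$ is samplable. For every inverse polynomial $\zeta$, there is an efficient algorithm $\mathsf{Vote}$ such that, for all large $n$,*
$$\Pr[\mathsf{Vote}(S_0;u)\ne\mathsf{Seq}(P_{S_0};u)]\le\zeta.$$
*The probability is over $S_0$, an independent uniform $u$, and the coins of $\mathsf{Vote}$.*

*Proof.* Choose an inverse polynomial $\xi\le\zeta/(B(2t+2))$. Apply Fact 2 to $(S_0,D_0)$. This gives an efficient $\widetilde{\mathsf{Post}}$ with $\mathbb E\,\mathrm{TV}(\mathsf{Post}(S_0),\widetilde{\mathsf{Post}}(S_0))\le\xi$.

Let $\widetilde Z$ be the output of the walk from $S_0$ that uses $\widetilde{\mathsf{Post}}$. Couple it to the exact walk, using an optimal coupling at each step for as long as they agree. Every window of the exact walk has the law of $S_0$, so the walks first separate at any given step with probability at most $\xi$. Hence
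$$\mathrm{TV}\big((S_0,Z),(S_0,\widetilde Z)\big)\le t\xi.$$

The pair $(S_0,\widetilde Z)$ is efficiently samplable. Apply Fact 2 again, with $U=(S_0,i,\widetilde Z_{<i})$ and $V=\widetilde Z_i$ for a uniform $i\in\{1,\dots,B\}$. Call the resulting algorithm $\mathsf{Next}$, and let $p(S,z_{<i})$ be its probability of returning $1$.

Replacing $\widetilde Z$ by $Z$ on both sides of its guarantee costs at most $2t\xi$. Since $V$ is a bit, the resulting bound reads
$$\frac1B\sum_{i=1}^B\mathbb E\,\big|p(S_0,Z_{<i})-P_{S_0}(1\mid Z_{<i})\big|\le(2t+1)\xi.$$

The algorithm $\mathsf{Vote}$ builds its output one bit at a time. At position $i$, it estimates $p$ on the current prefix by the mean $\hat p$ of $\lceil\xi^{-2}\rceil$ fresh runs of $\mathsf{Next}$. It sets the bit to $1$ exactly when $u_i\le\hat p$. On every prefix, $\mathbb E|\hat p-p|\le\xi$.

Bound the probability of a first disagreement as in Lemma 3, along the prefixes of $\mathsf{Seq}(P_{S_0};u)$. The total is at most $B(2t+2)\xi\le\zeta$. ∎

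**Lemma 5 (One round).** *Suppose inversion is easy. For every samplable $\mu$ and integer $b\ge1$, there is an efficient $\varepsilon$-private mechanism with outputs in $\mathcal X^m\cup\{\bot\}$ such that, for $D\sim\mu$, all large $n$, and every family with $|\mathcal Q|\le2^\ell$:*

1. *it returns $\bot$ with probability at most $3n^{-1/20}$;*
2. *it returns a dataset that is not $\alpha$-accurate with probability at most $n^{-b}$.*

*Proof.* Take $\zeta=n^{-b-2}$ in Lemma 4. Shuffle $D$ and cut out disjoint blocks $S^1,\dots,S^k$ of $w$ rows. Draw one uniform $u$, and compute $V_a=\mathsf{Vote}(S^a;u)$ for each $a$. Let $N(z)$ be the number of votes equal to $z$, and put $\rho=1+\varepsilon/3$.

Select the output by the exponential mechanism (McSherry and Talwar, 2007). Each $z\in\{0,1\}^B$ has weight $\rho^{N(z)}$, and $\bot$ has weight $\rho^{k/2}$.

*Efficiency.* This distribution is a mixture of at most $k+2$ components. They are the uniform distribution with weight $2^B$, a point mass of weight $\rho^{N(z)}-1$ at each voted string, and $\bot$. The mixture probabilities are rationals with polynomially many bits. We round them to dyadic rationals so that every output probability changes by a factor within $1\pm\varepsilon/10$.

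*Privacy.* Fix the shuffle, $u$, and the coins of all calls to $\mathsf{Vote}$. Changing one row changes at most one vote. Each weight, and therefore the total weight, changes by a factor of at most $\rho$. Each output probability changes by a factor of at most
$$\rho^2\cdot\frac{1+\varepsilon/10}{1-\varepsilon/10}\le e^\varepsilon.$$
Averaging over the fixed choices preserves this bound.

*Item 1.* Each pair $(D,S^a)$ has the law of $(D_0,S_0)$ and is independent of $u$. Let $V^*=\mathsf{Seq}(\overline P_D;u)$, which does not depend on $a$. Lemmas 2–4 and Jensen's inequality give
$$\Pr[V_a\ne V^*]\le\zeta+\sqrt{\frac{B^2\ln2}{2t}}\le\zeta+0.6\,n^{-1/20}.$$
By Markov's inequality, $N(V^*)\ge3k/4$ except with probability $4\zeta+2.4\,n^{-1/20}$. In that case, since $\rho\ge2^{\varepsilon/3}$, the probability of $\bot$ is at most $2\rho^{-k/4}\le2\cdot2^{-L}$. The sum is at most $3n^{-1/20}$ for large $n$.

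*Item 2.* A string with no votes is selected with probability at most $2\cdot2^B\rho^{-k/2}\le2\cdot2^{-L}$. For each $a$, the pair $(D,\mathsf{Seq}(P_{S^a};u))$ has the law of $(D_0,Z)$. By Lemmas 1 and 4, some vote is inaccurate with probability at most $k(6\cdot2^{-L}+\zeta)$. Since $k\le n$, the sum is at most $n^{-b}$ for large $n$. ∎

Plain repetition may not reduce the probability of $\bot$, because failures can concentrate on particular datasets. However, those datasets form another samplable source.

**Lemma 6 (Amplification).** *Suppose inversion is easy. For every samplable $\mu$ and integer $b\ge1$, there is an efficient $\varepsilon$-private mechanism whose output is $\alpha$-accurate except with probability $n^{-b}$, for all large $n$ and every family with $|\mathcal Q|\le2^\ell$.*

*Proof.* Put $R=n^{b+1}$ and $J=40(b+1)$. We define mechanisms $\mathsf A_1,\dots,\mathsf A_J$ inductively. Let $E_j$ be the event that $\mathsf A_1,\dots,\mathsf A_j$, run with independent coins on the same $D\sim\mu$, all return $\bot$. Let $p_j=\Pr[E_j]$, with $p_0=1$.

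The source $\mu_j$ makes $R$ independent trials of the experiment defining $E_{j-1}$. It returns the dataset from the first trial in which $E_{j-1}$ occurs, or a fixed dataset if there is none. Let $\mathsf A_j$ be the mechanism of Lemma 5 for $\mu_j$, with privacy parameter $\varepsilon/J$ and error exponent $b+1$. Since $J$ is a constant, these parameters are admissible and all the algorithms are efficient.

The final mechanism runs every $\mathsf A_j$ on $D$ and returns the first output other than $\bot$. If there is none, it returns a fixed dataset. It is $\varepsilon$-private by composition.

Suppose $p_{j-1}\ge1/R$. Then some trial succeeds with probability at least $1-1/e>1/2$, so the law of $D$ given $E_{j-1}$ is pointwise at most $2\mu_j$. Lemma 5 gives
$$p_j\le6n^{-1/20}\,p_{j-1},\qquad\Pr[E_{j-1}\text{ and }\mathsf A_j\text{ returns an inaccurate dataset}]\le2/R.$$
If instead $p_{j-1}<1/R$, both of these probabilities are below $1/R$.

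For large $n$ we have $6n^{-1/20}\le n^{-1/40}$, and hence $p_J\le1/R$. The total failure probability is at most $(2J+1)/R\le n^{-b}$. ∎

To finish, let $\mu^*$ be the following source. It chooses $i$ uniformly from $\{1,\dots,n\}$ and runs the $i$-th probabilistic Turing machine on $1^n$ for $n^c$ steps. If the result is not in $\mathcal X^n$, it returns a fixed dataset.

This source is samplable. Every source $\mu$ samplable in time $n^c$ satisfies $\mu\le n\mu^*$ pointwise for large $n$. The mechanism of Lemma 6 for $\mu^*$ with $b=c+1$ therefore fails on $\mu$ with probability at most $n^{-c}$. No step of its construction refers to $\mathcal Q$. This proves Theorem 3. ∎

### C.2 Proof of Theorem 2

Theorem 3 shows that (1) implies (2). For the converse we give the argument of Dwork et al. (2009), with a pseudorandom function in place of signatures.

Suppose inversion is not easy, and take $F$ from Fact 3. Fix any integer $a\ge9$ and let $\kappa=\lfloor n^{1/a}\rfloor$. The source draws $K,r_1,\dots,r_n$ uniformly from $\{0,1\}^\kappa$ and outputs the rows $(r_i,F_K(r_i))$. For each $K'\in\{0,1\}^\kappa$, let $q_{K'}(r,y)$ be $1$ if $F_{K'}(r)=y$ and $0$ otherwise. The parameters $d=2\kappa$, $\ell=\kappa$, $\alpha=1/2$, $\varepsilon=1$ are admissible.

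Suppose a mechanism as in (2) exists. Since $q_K(D)=1$, with probability at least $1/2$ its output contains a row $(r,F_K(r))$.

If row $i$ of the input is replaced by zeros, the output is independent of $r_i$. By privacy, the true output therefore contains a row beginning with $r_i$ with probability at most $e\cdot\mathrm{poly}(n)\,2^{-\kappa}$. Summing over $i$, the output contains a row $(r,F_K(r))$ with $r\notin\{r_1,\dots,r_n\}$ with probability at least $1/2-o(1)$.

A distinguisher sets $n=\kappa^a$, builds the dataset from its oracle, and runs the mechanism. It accepts if some output row with a new $r$ agrees with the oracle. For a random function this has probability at most $\mathrm{poly}(n)\,2^{-\kappa}$. The advantage exceeds $1/3$ for all large $\kappa$, contradicting Fact 3. ∎

Since $a$ can be arbitrarily large, Theorem 2 remains true if Definition 4 demands any larger polynomial number of records.
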